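# Optimal Regularizers for Meta-Learning Bandit Initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an adversarial bandit algorithm can gain from a learned initialization, and which regularizer gains the most. For online mirror descent (OMD) with $d$ arms and $m$ rounds per task, existing guarantees tune a Tsallis regularizer and scale with the Tsallis entropy of the distribution $p$ of optimal arms. We show that for long tasks the best task-averaged regret attainable with a separable regularizer is $\Theta(\sqrt{mG(p)})$, where $G$ is the Bose–Einstein entropy. One regularizer attains this rate for every $p$. Our lower bound concerns the actual regret against an oblivious adversary. It also shows that the known Tsallis guarantee is tight for Tsallis regularizers, all of which can lose a factor $\tilde\Omega(d^{1/4})$. Finally, we give a non-separable regularizer that beats every separable one by a factor $\tilde\Omega(d^{1/4})$ on power-law tasks. The lower bound rests on showing that an oblivious adversary can erase the initialization in $o(m)$ rounds.

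## 1 Introduction

Many meta-learning methods pass information between tasks through the starting point of a fixed algorithm. Khodak et al. [12] brought this approach to adversarial multi-armed bandits. Across $T$ tasks, they learn the initialization, the step-size, and the exponent $\beta$ of OMD with the Tsallis regularizer. Under a gap assumption, the leading term of their task-averaged regret is

$$
2\min_{\beta\in(0,1]}\sqrt{H_\beta(p)\,d^\beta m/\beta},\tag{1}
$$

where $H_\beta(p)$ is the Tsallis entropy of the empirical distribution $p$ of optimal arms.

This expression comes from optimizing an upper bound over one family of regularizers. It is therefore unclear whether the factor $d^\beta$ is needed, or whether another regularizer would make better use of the same information. We study the underlying question: *what is a learned initialization worth under the best regularizer?* We answer it up to a universal constant for separable regularizers $\psi(x)=\sum_a\varphi(x(a))$, and we show that separability has a polynomial cost.

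### 1.1 Main contributions

Let $g(t)=(1+t)\log(1+t)-t\log t$, and define

$$
\psi_{\rm BE}(x)=-\sum_{a=1}^d g(d\,x(a)),\qquad G(p)=\sum_{a=1}^d g(d\,p(a))-g(d).
$$

Up to normalization, $G$ is the Bose–Einstein entropy of statistical physics. Our main result (Theorem 3.1) has two parts. First, OMD with $\psi_{\rm BE}$ and the right initialization has task-averaged regret at most $2\sqrt{mG(p)}$, which never exceeds (1). Second, as $m\to\infty$, no separable regularizer improves on this by more than a universal constant, for any $p$ of full support and any step-size $O(1/\sqrt m)$.

The same lower-bound argument shows that (1) is the true order of the regret of tuned Tsallis OMD (Corollary 3.1). Improving on (1) therefore requires a different base-learner.

We then show that the symmetric, non-separable regularizer

$$
\psi_{\rm rt}(x)=-\Big(\sum_{a=1}^d\sqrt{x(a)}\Big)^2
$$

has regret $O(\sqrt m\sum_a\sqrt{p(a)})$, with no explicit dependence on $d$ (Theorem 4.1). The table lists regret divided by $\sqrt m$, for large $m$, in two examples.

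| Distribution of optimal arms | Best Tsallis | Best separable ($\psi_{\rm BE}$) | $\psi_{\rm rt}$ |
|---|---|---|---|
| $s$ good arms, a fraction $s/d$ of outliers | $\Theta((sd)^{1/4})$ | $\Theta(\sqrt{s\log(d/s)})$ | $O(\sqrt s)$ |
| power law $p(a)\propto a^{-2}$ | $\Theta(d^{1/4}\sqrt{\log d})$ | $\Theta(d^{1/4})$ | $O(\log d)$ |

Under the gap assumption of [12], both new upper bounds can be attained without knowing $p$ (Theorem 2.1).

### 1.2 Related work

The closest work is [12] and its precursors [6, 17], which build on the regret-upper-bound framework of [11]. Osadchiy et al. [17] introduced the known-prior benchmark that we use. These papers prove upper bounds for Tsallis regularizers and do not compare them with other regularizers. Azizi et al. [5] instead learn a small subset of arms, and Li et al. [16] study adversarial linear contextual tasks.

Lattimore [13] characterized the achievable vectors of per-arm worst-case regrets in stochastic bandits. Weighting his frontier by $p$ gives the order $\sqrt m\sum_a\sqrt{p(a)}$ when the sum is at least 2. His algorithm has one parameter per arm, and arm-dependent regularizers also appear in [19]. Thus the novelty of Theorem 4.1 is that this rate is reached on adversarial losses by an algorithm that distinguishes arms only through its initialization.

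General separable regularizers for bandits go back to [2], and the Tsallis family was analyzed in [1]. The hybrid of Bubeck et al. [7] adds the Shannon and log-barrier regularizers, so its curvature is comparable to the larger of the two. The curvature of $\psi_{\rm BE}$ is comparable to the smaller. We know of no earlier use of $\psi_{\rm BE}$ or $\psi_{\rm rt}$ for bandits.

Lower bounds for a single algorithm at every step-size are known [3]; ours also ranges over regularizers and initializations. One step uses the hidden-arm construction of [4] and compares regret with the decrease in the entropy of a posterior. That comparison comes from information-ratio analyses [14, 18], where it yields upper bounds.

## 2 Learning the initialization of a bandit algorithm

Each task consists of loss vectors $\ell_1,\dots,\ell_m\in[0,1]^d$, fixed before the task begins. In round $i$ the learner draws an arm $a_i$ and observes only $\ell_i(a_i)$. Its regret is measured against the best arm of the task. We write $\triangle$ for the simplex, $e_a$ for its vertices, and $\triangle^{(\varepsilon)}=\{x\in\triangle:\min_a x(a)\ge\varepsilon/d\}$. Proofs are given in the appendices.

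### 2.1 Base-learners and their entropies

Let $\psi$ be a permutation-invariant regularizer with Bregman divergence $B$. Given a step-size $\eta>0$ and an initialization $x_1\in\triangle^{(\varepsilon)}$ with positive entries, OMD draws $a_i\sim x_i$ and sets

$$
x_{i+1}=\operatorname*{argmin}_{x\in\triangle^{(\varepsilon)}}\ B(x\|x_1)+\eta\sum_{j\le i}\langle\hat\ell_j,x\rangle,
\qquad
\hat\ell_j(a)=\frac{\ell_j(a)1_{a_j=a}}{x_j(a)+\gamma}.
$$

Our algorithms use $\gamma=\varepsilon=0$. The lower bounds allow both to be positive, so that they cover the implicit-exploration and guaranteed-exploration learners of [12].

Let $R_a$ be the supremum of the expected regret over tasks in which $a$ is a best arm, and let

$$
R(p)=\sum_a p(a)R_a .
$$

This is the worst-case task-averaged regret of the base-learner when optimal arms occur with frequencies $p$.

The **entropy** of $\psi$ is $H_\psi(p)=\psi(e_1)-\psi(p)$. Expanding the definition of $B$ gives

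$$
\sum_a p(a)B(e_a\|x)=H_\psi(p)+B(p\|x).\tag{2}
$$

We call $\psi$ **$\Gamma$-stable** if, with $\gamma=\varepsilon=0$ and for all $a,\eta,x_1$,

$$
R_a\le B(e_a\|x_1)/\eta+\Gamma\eta m.\tag{3}
$$

For $p$ of full support, the choice $x_1=p$ and $\eta=\sqrt{H_\psi(p)/(\Gamma m)}$ then gives $R(p)\le2\sqrt{\Gamma mH_\psi(p)}$.

**Definition 2.1.** A regularizer is **separable** if $\psi(x)=\sum_a\varphi(x(a))$, where $\varphi$ is continuous on $[0,1]$, is $C^2$ with $\varphi''>0$ on $(0,1]$, and has $\varphi'(0+)=-\infty$. A **tuning** is a choice of $(x_1,\eta,\gamma,\varepsilon)$ for each $m$, with $\eta=O(1/\sqrt m)$ and $\gamma,\varepsilon=o(1/\sqrt m)$.

Both $\varphi$ and the tuning, including the hidden constants, may depend on $d$ and $p$. The initialization is unrestricted. The parameter choices of [12] have this form as $T\to\infty$.

Separable entropies depend on $p$ through a single function, the **profile** $w_p(z)=\sum_a\min\{p(a),z\}-z$. To see this, sum the identity $t\varphi(1)+(1-t)\varphi(0)-\varphi(t)=\int_0^1(\min\{t,z\}-tz)\varphi''(z)\,dz$ over $t=p(a)$, which gives

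$$
H_\psi(p)=\int_0^1w_p(z)\,\varphi''(z)\,dz.\tag{4}
$$

The profile is concave, vanishes at $0$ and $1$, and is at most $\min\{d\cdot z,1\}$.

### 2.2 A meta-algorithm for stable regularizers

Since there is no exponent to tune, follow-the-leader can set both the initialization and the step-size. As in [5], we identify optimal arms on a small random subset of the tasks.

> **Algorithm 1.** Input: a $\Gamma$-stable $\psi$ and $\alpha,\zeta\in(0,1)$. For each task $t$:
>
> 1. Let $\hat p_t$ be the empirical distribution of the arms recorded so far, or the uniform distribution if there are none. Set $y_t=(1-\alpha)\hat p_t+\alpha\mathbf 1/d$.
> 2. With probability $\zeta$, *probe*: play uniformly for the whole task and record the arm with the smallest importance-weighted loss.
> 3. Otherwise run OMD from $y_t$ with step-size $\sqrt{H_\psi(y_t)/(\Gamma m)}$.

**Theorem 2.1** (cf. Appendix D). *Let $(\psi,\Gamma)$ be $(\psi_{\rm BE},1)$ or $(\psi_{\rm rt},2)$. There are universal constants $c,C>0$ such that the following holds. Fix $T$ tasks whose optimal arms have empirical distribution $p$. Suppose that in each task the optimal arm beats every other arm by $\Delta>0$ in average loss, and that $m\ge Cd\Delta^{-2}\log(dm)$. With $\alpha,\zeta$ depending only on $T$, the expected task-averaged regret of Algorithm 1 is at most*

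$$
2\sqrt{\Gamma mH_\psi(p)}+1+\mathrm{poly}(d,m)\,T^{-c}.
$$

### 2.3 Low regret forces curvature at every scale

By (4), a regularizer with little curvature has small entropy. Our structural result limits how little curvature it can have. Let $\nu(Y)=\min\{d,1/Y\}$, which is roughly the number of arms that can have probability $Y$ at the same time.

**Theorem 2.2** (cf. Appendix A). *There are universal constants $c,C>0$ such that the following holds. Let $d\ge100$, let $p$ have full support, and let $\psi$ be separable. Suppose that some tuning satisfies $\liminf_{m\to\infty}R(p)/\sqrt m<r\le c\sqrt d$. Then there is $\lambda\in(0,\infty)$ such that*

*(a) $H_\psi(p)\le\lambda r$;*

*(b) $\varphi'(6Y)-\varphi'(Y)\ge c\lambda\,\nu(Y)/r$ for every $Y\le1/64$ with $Y\nu(Y)^2\ge Cr^2$.*

*This remains true if each $R_a$ is defined using only tasks with gap $\Delta\ge1/4$.*

Here $\lambda$ is a limit point of $\eta\sqrt m$. Part (a) is the cost of moving from the initialization to the best arm.

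For part (b), the adversary moves about $\nu(Y)$ arms to probability about $Y$, whatever their initial probabilities were. It then lets the noise in their loss estimates accumulate, and finally reveals the best arm. If the curvature at scale $Y$ is small, the accumulated noise makes this last phase expensive.

The difficulty is that an oblivious adversary cannot hold the iterate in place, and the estimates are heavy-tailed near the boundary of the simplex. We therefore first prove a lower bound on the *total* curvature, using an information-theoretic argument that needs no control of the estimates. That bound then controls the estimates of the best arm while we examine one scale at a time.

## 3 Separable regularizers

### 3.1 The Bose–Einstein entropy is optimal

For $\psi_{\rm BE}$ we have $H_\psi=G$ and

$$
\varphi''(z)=\frac{d}{z(1+dz)}.
$$

Up to a factor of 2 this is $\nu(z)/z$, the least curvature that Theorem 2.2 permits. The regularizer behaves like the Shannon entropy below $1/d$ and like the log-barrier above it.

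**Theorem 3.1** (cf. Appendix B). *Let $p$ have full support.*

1. *The regularizer $\psi_{\rm BE}$ is 1-stable, so it attains $R(p)\le2\sqrt{mG(p)}$. Moreover, $G(p)\le H_\beta(p)d^\beta/\beta$ for every $\beta\in(0,1]$.*
2. *If $d\ge100$, then every separable regularizer and every tuning satisfy*
$$
\liminf_{m\to\infty}R(p)/\sqrt m\ \ge\ c_0\sqrt{G(p)}
$$
*for a universal constant $c_0>0$.*

The lower bound holds when the hyperparameters are chosen with knowledge of $p$. It therefore also applies to meta-learners that choose them, within the ranges of Definition 2.1, as a deterministic function of earlier tasks. The adversary draws each optimal arm from $p$ and then presents a worst-case task. Full support is assumed because an initialization can switch off arms that are never optimal.

To interpret $G$, let $D(p)=\sum_a\min\{1,d\,p(a)\}-1=d\,(1-\mathrm{TV}(p,\mathbf 1/d))-1$. We show in Appendix B that

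$$
D(p)\log2\ \le\ G(p)\ \le\ O\big(D(p)\log(2d/D(p))\big).\tag{5}
$$

Thus, up to a logarithm, *a separable regularizer can exploit a family of tasks exactly to the extent that its optimal arms have small overlap with the uniform distribution.*

### 3.2 Tuning the Tsallis exponent is not enough

The Tsallis regularizer has $\varphi''(z)=\beta z^{\beta-2}$ and entropy $H_\beta$. Applying Theorem 2.2 at the single scale $Y=1/d$ gives the following.

**Corollary 3.1** (cf. Appendix B). *Let $d\ge100$ and let $p$ have full support. For every $\beta\in(0,1]$ and every tuning, Tsallis OMD satisfies*

$$
\liminf_{m\to\infty}R(p)/\sqrt m\ \ge\ c_0\min\Big\{\sqrt d,\sqrt{H_\beta(p)d^\beta/\beta}\Big\}
$$

*for a universal constant $c_0>0$. In particular, (1) is tight for this family up to a universal constant.*

As an example, let $2\le s\le d/4$. Suppose the optimal arm is uniform over $s$ good arms, except on a fraction $s/d$ of tasks where it is uniform over all arms. The good arms favor a small $\beta$, while the outliers favor a large one. The best compromise has regret of order $(sd)^{1/4}\sqrt m$. In contrast, $\psi_{\rm BE}$ attains $O(\sqrt{sm\log(d/s)})$, which matches the guarantee of [12] for the case without outliers.

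## 4 Non-separable regularizers

Under a separable regularizer, the curvature at an arm depends only on that arm's probability. It must therefore be large enough for the case where many other arms have the same probability. The regularizer $\psi_{\rm rt}$ increases its curvature only when that case occurs.

Its update is explicit. Set $u_1(a)=\sum_b\sqrt{x_1(b)/x_1(a)}$, and then

$$
x_i(a)\propto u_i(a)^{-2},\qquad u_{i+1}=u_i+\eta\hat\ell_i-\mu_i\mathbf 1,\tag{6}
$$

where $\mu_i$ is the unique number for which $u_{i+1}>0$ and $\sum_a1/u_{i+1}(a)=1$.

**Theorem 4.1** (cf. Appendix C). *The regularizer $\psi_{\rm rt}$ is 2-stable. For $p$ of full support it therefore attains*

$$
R(p)\le\sqrt{8m\Big(\big(\textstyle\sum_a\sqrt{p(a)}\big)^2-1\Big)}.
$$

For $p(a)\propto a^{-2}$ this is $O(\sqrt m\log d)$, whereas $G(p)=\Theta(\sqrt d)$. By Theorem 3.1, every separable regularizer is worse by a factor $\Omega(d^{1/4}/\log d)$, even if it is designed for this $p$.

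## 5 Conclusion and limitations

For separable regularizers, the value of a learned initialization is determined by the Bose–Einstein entropy of the optimal arms. Tsallis regularizers can be polynomially worse than this, and a non-separable regularizer can be polynomially better.

The lower bounds are asymptotic in $m$, with $d$, $p$ and $\varphi$ fixed. They do not cover step-sizes of larger order than $1/\sqrt m$, step-sizes that vary across rounds or arms, or hyperparameters randomized in secret from the adversary. Theorem 2.1 keeps the gap assumption, and we have not optimized its rate in $T$. It would be interesting to find the analogue of $G$ for the barrier regularizers used in bandit linear optimization.

## A Structural results

This appendix proves Theorem 2.2. Asymptotic notation refers to $m\to\infty$ and may depend on anything that is independent of $m$. Numbered constants are universal.

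### A.1 Preliminaries

The **state** of OMD is $\theta=\nabla\psi(x_1)-\eta\sum_j\hat\ell_j$. Define

$$
\Phi_\varepsilon(\theta)=\max_{x\in\triangle^{(\varepsilon)}}\langle\theta,x\rangle-\psi(x).
$$

The learner plays the maximizer $x(\theta)=\nabla\Phi_\varepsilon(\theta)$. The function $\Phi_\varepsilon$ is convex, nondecreasing, and 1-Lipschitz in $\ell_\infty$, and $\Phi_\varepsilon(\theta+s\mathbf 1)=\Phi_\varepsilon(\theta)+s$. We identify states that differ by a multiple of $\mathbf 1$.

The map $\bar x=\nabla\Phi_0$ is locally Lipschitz and has positive entries. The optimality conditions give $x(\theta)(b)=\max\{\varepsilon/d,(\varphi')^{-1}(\theta(b)-\mu_\varepsilon)\}$ with $\mu_\varepsilon\ge\mu_0$. Hence $x\le\bar x+\varepsilon/d$ entrywise, and so $\|x-\bar x\|_\infty\le\varepsilon$.

Our potential is

$$
\Psi_a(\theta)=\Phi_0(\theta)-\theta(a)+\psi(e_a)=B(e_a\|\bar x(\theta))\ge0,
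$$

where

$$
B(e_a\|x)=\int_{x(a)}^1(1-z)\varphi''(z)\,dz+\sum_{b\ne a}\int_0^{x(b)}z\varphi''(z)\,dz.\tag{7}
$$

Since $\varphi(0)$ is finite, (7) tends to $0$ as $x(a)\to1$. Since $\varphi'(0+)=-\infty$, it tends to $\infty$ as $x(a)\to0$.

Write $B_\varphi$ for the scalar Bregman divergence of $\varphi$, and let $W(Y)=\varphi'(6Y)-\varphi'(Y)$.

**Lemma A.1.** *For $0<Y\le1/6$ there is $y\in[2Y,4Y]$ such that $B_\varphi(z\|y)\le4W(Y)(z-y)^2/y$ whenever $|z-y|\le y/2$.*

*Proof.* We use the standard device of touching the graph with a parabola. Let $y$ maximize $f(z)=B_\varphi(z\|3Y)-W(Y)(z-3Y)^2/Y$ on $[Y,6Y]$. On this interval $B_\varphi(z\|3Y)\le W(Y)|z-3Y|$, so $f(z)<0=f(3Y)$ when $|z-3Y|>Y$. Hence $y\in[2Y,4Y]$ and $f'(y)=0$. The inequality $f(z)\le f(y)$ now reads $B_\varphi(z\|y)\le W(Y)(z-y)^2/Y$. Finally, $[y/2,3y/2]\subset[Y,6Y]$ and $1/Y\le4/y$. ∎

A **reveal phase** for $a$ consists of at least $m/2$ rounds in which $a$ has loss $0$ and every other arm has loss $1$.

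**Lemma A.2.** *Uniformly over the starting state $\theta$, the expected regret against $a$ in its reveal phase is at least*

$$
(1-o(1))\min\{(\Psi_a(\theta)-o(1))/\eta,\ m^{2/3}\}.
$$

*Proof.* Let $\kappa=m^{-1/20}$. Stop when $\bar x(a)\ge1-\kappa$ first holds, or at the end of the phase. Let $P$ be the probability that the threshold is not reached. Let $Z$ be the expected sum of $1-\bar x(a)$ over the rounds played before stopping. The regret is at least $(1-\varepsilon/\kappa)Z$, and $Z\ge\kappa mP/2$. This settles the case $P\ge m^{-1/4}$.

During the phase $\Psi_a$ never increases. By convexity of $\Phi_0$, its conditional expected decrease in one round is at most $\eta(1-\bar x(a))$. By (7), it is $o(1)$ once the threshold is reached. Thus $\eta Z\ge(1-P)(\Psi_a(\theta)-o(1))$, which settles the other case. ∎

### A.2 Proof of part (a), and normalization

Pass to a subsequence on which $R(p)\le r\sqrt m$. Since $p$ has full support, every $R_a$ is $O(\sqrt m)$. Apply Lemma A.2 to a task consisting only of a reveal phase. This gives

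$$
B(e_a\|x_1)\le(1+o(1))\,\eta R_a+o(1)\qquad\text{for all }a.\tag{8}
$$

The right side is bounded, so by (7) the initialization stays in a compact subset of the interior of $\triangle$. Some arm has $x_1(a)\le1/2$, so (7) and (8) also bound $\eta\sqrt m$ away from zero. On a further subsequence, $\eta\sqrt m\to\lambda\in(0,\infty)$. Averaging (8) over $p$ and using (2) proves part (a).

Dividing both $\varphi$ and $\eta$ by $\lambda$ does not change the algorithm, so from now on $\eta\sqrt m\to1$. On a further subsequence, one fixed arm $a$ satisfies $R_a\le r\sqrt m$. We call $\eta$ times the expected regret the **scaled regret**. By Lemma A.2, for each fixed $K$ the scaled regret of a reveal phase is at least $\min\{\Psi_a(\theta),K\}-o(1)$.

Each task constructed below has $o(m)$ preliminary rounds, a middle phase of $n=\lfloor m/3\rfloor$ rounds, and a reveal phase for $a$ in the remaining rounds. For large $m$, arm $a$ is therefore always best, with gap at least $1/4$. The losses may be random, but they are independent of the learner's randomness. Hence **the total scaled regret on each of these tasks is at most $r+o(1)$.**

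### A.3 Erasing the initialization

**Lemma A.3.** *Fix $q$ in the interior of $\triangle$. The following hold uniformly for $x_1$ in a compact subset of the interior.*

1. *(Steering.) There is a deterministic sequence of $\lceil m^{0.9}\rceil$ loss vectors whose scaled regret against each arm $b$ is $B(e_b\|x_1)-B(e_b\|q)+o(1)$. With probability $1-o(1)$, it leaves the state within $m^{-0.44}$ of $\nabla\psi(q)$.*
2. *(Blurring.) Follow this by $\lceil m^{0.2}\rceil$ rounds of independent uniform $[0,1]$ losses, which add no expected regret. The law of the state is then within total variation $o(1)$ of a law that does not depend on $x_1$.*

*Proof.* (1) Let $n_1=\lceil m^{0.9}\rceil$ and $\theta^0=\nabla\psi(x_1)$. Let $v$ equal $\theta^0-\nabla\psi(q)$ plus the multiple of $\mathbf 1$ that makes its smallest entry zero. Use the loss vector $v/(\eta n_1)$ in every round. Its entries are nonnegative and $O(m^{-0.4})$.

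While the state after $i$ rounds is within distance 1 of $\theta^0-iv/n_1$, all probabilities are bounded below by a positive constant, so the constraint $\triangle^{(\varepsilon)}$ is inactive. The increments of the state are then $O(1/n_1)$, with conditional mean $-v/n_1+O(\gamma/n_1)$. By Doob's $L^2$ inequality for the stopped process, the deviation ever exceeds $m^{-0.44}$ with probability $O(m^{0.88}/n_1)=o(1)$. The scaled regret against $b$ is therefore

$$
\int_0^1\langle\nabla\Phi_0(\theta^0-sv)-e_b,v\rangle\,ds+o(1)=\Psi_b(\theta^0)-\Psi_b(\theta^0-v)+o(1),
$$

as claimed.

(2) Condition on a successful steering phase. Each further round moves the state by $O(\eta)$, so $x_i=q+O(m^{-0.3})$ throughout.

Consider an ideal step that draws $b\sim q$ and lowers coordinate $b$ by a uniform amount in $[0,\eta/q(b)]$. The conditional law of each true step is within total variation $O(m^{-0.3})$ of this. We may thus replace the whole phase by independent ideal steps, at a cost of $O(m^{-0.1})$.

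With probability $1-o(1)$, every coordinate is chosen $\Omega(m^{0.2})$ times. Given these counts, the coordinates of the total displacement are independent and log-concave, with standard deviations $\Omega(m^{-0.4})$. Their densities are therefore unimodal and $O(m^{0.4})$. Shifting a unimodal density by $s$ changes it in total variation by at most $|s|$ times its maximum. So replacing the starting state by $\nabla\psi(q)$ costs a further $O(m^{-0.04})$. ∎

### A.4 The total curvature

Let $V=\varphi'(1/2)-\varphi'(1/(8d))$.

**Lemma A.4.** *If $r\le\sqrt d/2500$, then $V\ge c_1d/r$.*

*Proof.* **The task.** Apply Lemma A.1 with $Y=1/(8d)$ to obtain $y\in[\frac1{4d},\frac1{2d}]$. Let $k=d-1$ and $q=(y,\dots,y,1-ky)$. Draw $J$ uniformly from $[k]$, and draw an arm $A$ as follows:

- with probability $ky/2$, set $A=J$;
- with probability $ky/2$, draw $A$ uniformly from $[k]$;
- otherwise set $A=d$.

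Then $A\sim q$. Rename the arms by exchanging the names $a$ and $A$. Since $\psi$ is symmetric, the renamed learner is OMD from a permuted initialization. Its regret against $A$ is the original regret against $a$.

In the new names, steer to $q$ and blur. In the middle phase, use independent Bernoulli losses with mean $\frac12-\Delta$ on arm $J$ and $\frac12$ elsewhere. Here $\Delta=\delta\sqrt{k/n}$ and $\delta=50r/\sqrt d\le1/50$. Finally, reveal $A$.

By Lemma A.3 and (2), steering contributes at least $-H_\psi(q)-o(1)$ to the scaled regret. Let $N_j$ count the plays of arm $j$ in the middle phase, and let $\theta$ be the state at its end. Up to $o(1)$, the last two phases contribute at least the expectation of

$$
\eta\Delta\,(n1_{A=J}-N_J)+\min\{\Psi_A(\theta),K\}.\tag{9}
$$

This random variable is bounded uniformly in $m$. By Lemma A.3(2), at a cost of $o(1)$ we may assume that the middle phase starts from a state independent of $(J,A)$.

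**The middle phase.** Let $P_j$ be the law of the starting state and the middle-phase history given $J=j$, and let $\bar P$ be the average of these laws. Let $P_0$ be the law when all means are $\frac12$. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$.

The chain rule for relative entropy [15, Lemma 15.1] gives $\mathrm{KL}(P_0\|P_j)\le4\Delta^2\,\mathbb E_0N_j$. Together with the triangle inequality and the convexity of $h^2$, this yields

$$
\frac1k\sum_jh^2(P_j,P_0)\le4\delta^2,\qquad\frac1k\sum_jh^2(P_j,\bar P)\le16\delta^2.
$$

The first bound gives $\mathbb EN_J/n\le1/k+2\delta<0.051$. Also $\Pr(A=J)\ge ky/2>0.123$, and $\eta\Delta n\to\delta\sqrt{k/3}$. So for large $m$, the first term of (9) has expectation at least $\delta\sqrt d/25=2r$.

**The reveal phase.** Let $t_j=dP_j/d\bar P\in[0,k]$. The posterior $\pi$ of $A$ has $\pi(j)=y(1+t_j)/2\in[y/2,1/4]$ for $j\le k$, and $\pi(d)=q(d)$.

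Take $K=(2/y)\max H_\psi$. We claim that $\sum_b\pi(b)\min\{\Psi_b(\theta),K\}\ge H_\psi(\pi)$. If some term is truncated, that term alone suffices. Otherwise the claim follows from (2).

Since $\mathbb E\pi=q$, we have $H_\psi(q)-\mathbb EH_\psi(\pi)=\sum_{j\le k}\mathbb EB_\varphi(\pi(j)\|y)$. If $t_j\le2$, Lemma A.1 gives $B_\varphi(\pi(j)\|y)\le Vy(t_j-1)^2$. If $t_j>2$, monotonicity of $\varphi'$ gives the bound $Vy(t_j-1)/2$. In both cases the bound is at most $6Vy(\sqrt{t_j}-1)^2$. Therefore

$$
H_\psi(q)-\mathbb EH_\psi(\pi)\le6Vy\sum_jh^2(P_j,\bar P)\le48V\delta^2.
$$

Summing the phases and letting $m\to\infty$ gives $r\ge2r-48V\delta^2$. Hence $V\ge d/(120000\,r)$. ∎

### A.5 Converting estimation noise into regret

Fix an interior point $q$ with $q(a)\ge3/4$. Consider the task that steers to $q$, gives every arm loss 1 for $n$ rounds, and then reveals $a$. In this subsection and the next, we condition on the success of steering.

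Let $\theta_0,\dots,\theta_n$ be the states in the middle phase, and let $x_i=x(\theta_{i-1})$. Define

$$
\xi_i=\theta_i-\theta_0+\eta i\mathbf 1,\qquad S_i=\Phi_\varepsilon(\theta_0+\xi_i)-\Phi_\varepsilon(\theta_0).
$$

Convexity and monotonicity of $\Phi_\varepsilon$ give $0\le S_i-S_{i-1}\le\eta$ on every path. Write $\xi=M+U$, where the martingale $M$ and the nondecreasing process $U$ have increments

$$
M_i(b)-M_{i-1}(b)=\eta\,\frac{x_i(b)-1_{a_i=b}}{x_i(b)+\gamma},\qquad U_i(b)-U_{i-1}(b)=\frac{\eta\gamma}{x_i(b)+\gamma}.
$$

**Lemma A.5.** *If $r/\sqrt d$ is below a small universal constant, then $\mathbb E\min\{S_n,30r\}\le2r+o(1)$.*

*Proof.* Let $\Psi^\circ=B(e_a\|q)$. The middle phase has zero regret, and the reveal phase has nonnegative regret even if steering fails. So for every fixed $K$,

$$
\mathbb E\min\{\Psi_a(\theta_n),K\}\le\Psi^\circ+r+o(1).\tag{10}
$$

**A threshold for arm $a$.** Let $\Lambda(z)=\varphi'(1/2)-\varphi'(z)$ and $z_0=1/(100d)$, so that $\Lambda\ge V$ on $(0,z_0]$. We claim that some $z_*\in(0,z_0]$ satisfies

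$$
z_*^{2/3}\Lambda(z_*)\ge\tfrac12z_0^{2/3}V,\qquad d\int_0^{z_*}z\varphi''(z)\,dz\le\frac{\Lambda(z_*)}{20}.\tag{11}
$$

If $z^{2/3}\Lambda(z)$ is unbounded on $(0,z_0]$, the first inequality holds at arbitrarily small points, and the second holds at all sufficiently small points. Otherwise, choose $z_*$ at which this function is at least half its supremum. Then $\Lambda(z)\le2\Lambda(z_*)(z_*/z)^{2/3}$ for $z\le z_*$, and

$$
\int_0^{z_*}z\varphi''(z)\,dz=\int_0^{z_*}(\Lambda(z)-\Lambda(z_*))\,dz\le5z_*\Lambda(z_*).
$$

This proves the claim.

Set $L=\Lambda(z_*)/5$. The function $\sum_{b\ne a}z1_{z\le q(b)}$ is at most $\min\{d\cdot z,1/4\}$ and vanishes for $z>1/4$. By (7) and (11), whenever $\bar x(\theta)(a)\le z_*$,

$$
\Psi_a(\theta)-\Psi^\circ\ge\int_{z_*}^{q(a)}(1-z)\varphi''-\sum_{b\ne a}\int_0^{q(b)}z\varphi''\ge\frac{\Lambda(z_*)}2-\frac{\Lambda(z_*)}{20}\ge2L.\tag{12}
$$

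**A pathwise bound.** Call round $i$ *safe* if $x_i(a)\ge z_*/2$. For large $m$, (12) holds at the start of every unsafe round. Let $N$ be the martingale whose increments are those of $-M(a)$ on safe rounds and zero otherwise. Let $N^*=\max_i|N_i|$. The increments of $U(a)$ over safe rounds sum to $O(n\eta\gamma)=o(1)$.

Mixing the maximizer of $\Phi_0$ with the uniform distribution gives

$$
0\le\Phi_0(\theta)-\Phi_\varepsilon(\theta)\le\varepsilon\big(\max_b\theta(b)-\min_b\theta(b)\big)+o(1).
$$

Since $\mathbb E\sum_i\eta\|\hat\ell_i\|_1=O(\sqrt m)$ and $\varepsilon=o(1/\sqrt m)$, the maximum of this difference over the phase has expectation $o(1)$. Thus, up to an error that is $o(1)$ in $L^1$ and simultaneously for all $j$,

$$
\Psi_a(\theta_n)-\Psi_a(\theta_j)=(S_n-S_j)-(\xi_n(a)-\xi_j(a)).
$$

Up to errors of the same kind, there are two cases. If all rounds are safe, then $\Psi_a(\theta_n)\ge\Psi^\circ+S_n+N_n$. Otherwise, let $j$ be the last unsafe round. That round raises $\xi(a)$ by at most $\eta$, so (12) gives $\Psi_a(\theta_n)\ge\Psi^\circ+2L+N_n-N_j$. In both cases,

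$$
\Psi_a(\theta_n)\ge\Psi^\circ+N_n+\min\{S_n,L\}-(N^*-L)_+-o_{L^1}(1).
$$

The variable $N_n$ has mean zero and is bounded in $L^2$ uniformly in $m$. Substitute into (10), let $m\to\infty$, and then let $K\to\infty$. We obtain

$$
\limsup\mathbb E\min\{S_n,L\}\le r+\limsup\mathbb E(N^*-L)_+.
$$

**The error term.** We use the Burkholder–Rosenthal inequality [8]:

$$
\mathbb E(N^*)^4\le C_1\Big(\mathbb E\langle N\rangle_n^2+\sum_i\mathbb E|N_i-N_{i-1}|^4\Big),
$$

where $\langle N\rangle_n$ is the sum of the conditional variances. Here $\langle N\rangle_n\le2n\eta^2/z_*\le1/z_*$ for large $m$, and the increments are $O(\eta)$. By (11) and Lemma A.4,

$$
\limsup\mathbb E(N^*-L)_+\le\limsup\frac{\mathbb E(N^*)^4}{L^3}\le\frac{C_1}{z_*^2L^3}\le\frac{C_2d^2}{V^3}\le\frac{C_3r^3}{d}.
$$

When $r/\sqrt d$ is small enough, this is at most $r$, and also $L\ge V/5\ge30r$. ∎

### A.6 Proof of part (b)

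We show that $W(Y)\ge c_2\nu(Y)/r$ for every $Y$ in the stated range. For $Y\ge1/(6d)$ the argument is direct. For $Y<1/(6d)$, the point $6Y$ is also in the range, and we assume the result there by induction. The constant $c_2$ will not depend on the number of induction steps.

**Setup.** Take $y$ from Lemma A.1. Let $k$ be the largest even integer at most $\min\{d-1,1/(32Y)\}$. Then $k\ge\nu(Y)/64$ and $ky\le1/8$. Choose a *pool* of $k$ arms other than $a$ and split it into ordered pairs.

Let $q$ equal $y$ on the pool and $1/(8d)$ on the remaining arms other than $a$, so that $q(a)\ge3/4$. Use the task of Section A.5.

Let $\tau$ be the first $i$ with $S_i\ge30r$, or $n$ if there is none. By Lemma A.5, $\mathbb ES_\tau\le2r+o(1)$, and $\Pr(\tau<n)\le0.1$ for large $m$.

Recall that $\theta_0=\nabla\psi(q)+o(1)$. The definition of $\Phi_\varepsilon$ and the optimality condition for $x(\theta_i)$ give, respectively,

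$$
S_i\ge\langle x',\xi_i\rangle-B(x'\|q)-o(1)\quad\text{for all }x'\in\triangle^{(\varepsilon)},\tag{13}
$$

$$
S_i\ge\langle q,\xi_i\rangle+B(q\|x(\theta_i))-o(1).\tag{14}
$$

Applying optional stopping to $M$ in (14) shows that, for each $i$,

$$
\mathbb E\langle q,U_{i\wedge\tau}\rangle+\mathbb EB(q\|x(\theta_{i\wedge\tau}))\le2r+o(1).\tag{15}
$$

A round with $x_i(b)<\gamma$ increases $U(b)$ by at least $\eta/2$. By (15), the expected number of such rounds up to time $\tau$ is $O(\sqrt m)=o(n)$.

**Most pool arms keep a small probability.** We claim that for each $i$,

$$
\sum_{b\in\text{pool}}\Pr\big(i\le\tau,\ x_i(b)>3840Y\big)\le k/10.\tag{16}
$$

If $Y\ge1/(6d)$, then $3840Y\ge10/k$, and (16) holds because probabilities sum to one.

If $Y<1/(6d)$, the induction hypothesis gives, for every $z\ge36Y$,

$$
B_\varphi(y\|z)=\int_y^z(s-y)\varphi''(s)\,ds\ge2Y\,W(6Y)\ge2c_2Yd/r.
$$

By (15), the sum in (16) is then at most $r^2/(c_2Yd)+o(1)\le d/(c_2C)+o(1)$. Since $k\ge d/64$ in this case, (16) holds once $C\ge1000/c_2$.

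**The estimates spread out.** For a pair $(b,b')$, let $Z=M(b)-M(b')$. Let $Q$ be the average of $\mathbb E|Z_\tau|$ over the pairs. Put $\sigma=Y^{-1/2}$ and $f(z)=\sqrt{\sigma^2+z^2}-\sigma\le|z|$.

Call round $i$ *good* for the pair if

$$
i\le\tau,\qquad|Z_{i-1}|\le\sigma,\qquad x_i(b)\le3840Y,\qquad x_i(b),\,x_i(b')\ge\gamma.
$$

By the preceding bounds and Markov's inequality, the expected fraction of good rounds, averaged over pairs, is at least $0.7-Q/\sigma-o(1)$.

On $[-2\sigma,2\sigma]$ we have $f''\ge1/(12\sigma)$. So for a step of length $s$ from a point of $[-\sigma,\sigma]$, the first-order Taylor remainder of $f$ is at least $s\min\{s,\sigma\}/(24\sigma)$.

In a good round, arm $b$ is played with probability $x_i(b)$, and $Z$ then moves by at least

$$
\frac{\eta(1-x_i(b))}{2x_i(b)}+\frac\eta2=\frac{\eta}{2x_i(b)}.
$$

For large $m$, the conditional expected increase of $f(Z)$ in such a round is therefore at least

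$$
\frac{\eta}{48\sigma}\min\Big\{\frac{\eta}{2x_i(b)},\sigma\Big\}\ge\frac{\eta^2\sigma}{96\cdot3840}.
$$

In all other rounds the expected increase is nonnegative, by convexity. Since $n\eta^2\to1/3$, summing gives $Q\ge2c_3\sigma(0.7-Q/\sigma-o(1))$, where $2c_3=1/(3\cdot96\cdot3840)$. Hence $Q\ge c_3/\sqrt Y$ for large $m$.

**Conclusion.** Let $t\in(0,1/2]$. Obtain $x'$ from $q$ by moving mass $ty$ within each pair, toward the arm with the larger value of $M_\tau$. By Lemma A.1, $B(x'\|q)\le4kW(Y)t^2y$.

Apply (13) at time $\tau$, use $\xi\ge M$ and $\mathbb E\langle q,M_\tau\rangle=0$, and take expectations:

$$
2r+o(1)\ge\tfrac12kty\,Q-4kW(Y)t^2y.
$$

Letting $m\to\infty$ and using $y\ge2Y$, we get

$$
\frac{c_3}{\sqrt Y}\le\frac{2r}{ktY}+8W(Y)t.
$$

Choose $t=4r/(c_3k\sqrt Y)$. This is at most $1/2$ when $C$ is large enough, because $k^2Y\ge Cr^2/64^2$. We obtain $W(Y)\ge c_3^2k/(64r)\ge c_2\nu(Y)/r$, with $c_2=c_3^2/4096$. Undoing the normalization by $\lambda$ completes the proof of Theorem 2.2. ∎

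## B Separable regularizers

### B.1 Proof of Theorem 3.1

**Upper bound.** With $\gamma=\varepsilon=0$, round $i$ changes $\Psi_a$ by

$$
\eta\langle\hat\ell_i,e_a-x_i\rangle+\max_{x\in\triangle}\big[\eta\langle\hat\ell_i,x_i-x\rangle-B(x\|x_i)\big].
$$

Suppose arm $b$ is played. The bracket can be positive only if $x(b)<x_i(b)$, and $\varphi''$ is decreasing. So the maximum is at most $\eta^2\hat\ell_i(b)^2/(2\varphi''(x_i(b)))$. Its conditional expectation is at most

$$
\frac{\eta^2}2\sum_b\frac1{x_i(b)\varphi''(x_i(b))}=\frac{\eta^2}2\sum_b\Big(\frac1d+x_i(b)\Big)=\eta^2.
$$

Summing over rounds, and using $\Psi_a\ge0$ and unbiasedness, gives (3) with $\Gamma=1$.

For the comparison with $H_\beta$, note that $t/(1+t)\le t^\beta$ for all $t>0$ and $\beta\in(0,1]$. Hence $d/(z(1+dz))\le d^\beta z^{\beta-2}$, and (4) gives $G(p)\le H_\beta(p)d^\beta/\beta$.

**Lower bound.** Write $G=G(p)$ and suppose that $\liminf R(p)/\sqrt m<r:=c_0\sqrt G$. Since $G\le dg(1)\le2d$, Theorem 2.2 applies when $c_0$ is small.

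Let $F(z)=w_p(z)\nu(z)/z$. This function is nonincreasing and at most $\min\{d^2,z^{-2}\}$. By (4), $\int_0^1F\ge G$, so $\int_0^{1/64}F\ge G/64$.

The range $I$ of part (b) is obtained from $(0,1/64]$ by removing the points below $Cr^2/d^2$ and those above $1/(Cr^2)$. Each removed part contributes at most $Cr^2$ to the integral. Thus $\int_IF\ge G/64-2Cr^2$.

For $Y\in I$ and $z\in[Y,6Y]$, concavity gives $w_p(z)\ge w_p(Y)/2$. By Fubini's theorem and both parts of Theorem 2.2,

$$
\lambda r\log6\ \ge\ \int_I\int_Y^{6Y}w_p(z)\varphi''(z)\,dz\,\frac{dY}Y\ \ge\ \frac{c\lambda}{2r}\int_IF\ \ge\ \frac{c\lambda}{2r}\Big(\frac G{64}-2Cr^2\Big).
$$

Since $r^2=c_0^2G$, this is false for a sufficiently small universal $c_0$. ∎

### B.2 Proof of Corollary 3.1

Let $r$ be the claimed lower bound, and suppose that it fails. For small $c_0$, Theorem 2.2 applies and $Y=1/d$ lies in its range. Part (b) gives $5\beta d^{1-\beta}\ge c\lambda d/r$. Part (a) then gives $H_\beta(p)\le5\beta d^{-\beta}r^2/c$, which is a contradiction if $c_0^2<c/5$. The last statement follows because $H_\beta(p)d^\beta/\beta\le4d$ at $\beta=1/2$. ∎

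### B.3 The overlap bound and the examples

**Proof of (5).** Write $D=D(p)$, so that $w_p(1/d)=D/d$. On $[0,1/d]$, concavity gives $Dz\le w_p(z)\le\min\{d\cdot z,2D/d\}$. On $[1/d,1]$, it gives $w_p(z)\le\min\{1,Dz\}$. Substituting these bounds into (4) proves (5). ∎

In both examples we use the identity $H_\beta(p)d^\beta/\beta=d^\beta\int_0^1w_p(z)z^{\beta-2}\,dz$. At $\beta=1/2$ this equals $4\sqrt d\,(\sum_a\sqrt{p(a)}-1)$.

**Outliers.** Here $\sum_a\sqrt{p(a)}\le2\sqrt s$ and $s-1\le D(p)\le2s$. Also, $w_p(z)\ge(s-1)z$ for $z\le1/(2s)$. By (4) and (5), $G(p)=\Theta(s\log(d/s))$.

For any $\beta$, the interval $[\frac1{4s},\frac1{2s}]$ contributes $\Omega(s(d/s)^\beta)$ to $H_\beta d^\beta/\beta$. Since $w_p(z)=(d-1)z$ for $z\le s/d^2$, the interval $[\frac s{2d^2},\frac s{d^2}]$ contributes $\Omega(d(s/d)^\beta)$. The product of these contributions is $\Omega(sd)$, so their sum is $\Omega(\sqrt{sd})$. The choice $\beta=1/2$ attains this order.

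**Power law.** Here $\sum_a\sqrt{p(a)}=\Theta(\log d)$. The profile is $O(\sqrt z)$ everywhere and $\Theta(\sqrt z)$ on $[d^{-2},1/2]$, so (4) gives $G(p)=\Theta(\sqrt d)$.

For any $\beta$, we have $d^\beta z^{\beta-3/2}\ge\sqrt d/z$ on at least one of the intervals $[d^{-2},d^{-1}]$ and $[d^{-1},1/2]$. Hence $H_\beta d^\beta/\beta=\Omega(\sqrt d\log d)$, and $\beta=1/2$ again attains this order.

## C Proof of Theorem 4.1

For $x$ with positive entries, $-\nabla\psi_{\rm rt}(x)$ is the vector $u(a)=\sum_b\sqrt{x(b)/x(a)}$. It satisfies $\sum_a1/u(a)=1$ and $x\propto u^{-2}$. Conversely, every positive $u$ with $\sum_a1/u(a)=1$ arises in this way.

By homogeneity, $B(x'\|x)=\langle u,x'\rangle-(\sum_a\sqrt{x'(a)})^2$. By the Cauchy–Schwarz inequality, this is nonnegative on $\triangle$ and vanishes only at $x'=x$. Thus (6) is the optimality condition for OMD, and $B(e_a\|x_1)=u_1(a)-1$.

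Fix a round and drop its index. Suppose arm $b$ is played. Let $t=\eta\ell(b)/x(b)$, $v=te_b-\mu\mathbf 1$, and $u'=u+v$. The normalization forces $\mu\ge0$ and $u'\ge1$. Sum the identity

$$
\frac1{u'(j)}=\frac1{u(j)}-\frac{v(j)}{u(j)^2}+\frac{v(j)^2}{u(j)^2u'(j)}
$$

over $j$, and use $x\propto u^{-2}$. This gives

$$
\eta\ell(b)-\mu=\sum_jx(j)v(j)=\sum_j\frac{x(j)v(j)^2}{u'(j)}\ge0.
$$

Hence $\mu\le\eta\ell(b)\le\min\{\eta,t\}$. It follows that $0\le v(b)\le t$ and $u'(b)\ge u(b)$, and so

$$
\eta\ell(b)-\mu\le\frac{x(b)t^2}{u(b)}+\mu^2\le\eta^2\Big(\frac1{x(b)u(b)}+1\Big).
$$

Over $b\sim x$, the right side has expectation $2\eta^2$.

Finally, $1\le u_{m+1}(a)=u_1(a)+\eta\sum_i\hat\ell_i(a)-\sum_i\mu_i$. Taking expectations and combining the two bounds gives

$$
\eta\,\mathbb E\sum_i\big(\ell_i(a_i)-\ell_i(a)\big)\le u_1(a)-1+2\eta^2m.
$$

This is (3) with $\Gamma=2$. ∎

## D Proof of Theorem 2.1

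In this appendix, asymptotic notation hides only universal constants. Write $H=H_\psi$, and define

$$
\eta(x)=\sqrt{\frac{H(x)}{\Gamma m}},\qquad\mathcal V(x)=2\sqrt{\Gamma mH(x)},\qquad\mathcal U(a,x)=\frac{B(e_a\|x)}{\eta(x)}+\Gamma\eta(x)m.
$$

By (2), for interior $\pi$ the function $\sum_a\pi(a)\mathcal U(a,\cdot)$ is minimized at $\pi$, with value $\mathcal V(\pi)$. The function $\mathcal V$ is concave and $O(\sqrt{dm})$.

**Regularity.** On $\triangle^{(\alpha)}$, the first and second derivatives of either regularizer are at most $(d/\alpha)^{O(1)}$ in absolute value. By concavity, $H\ge\alpha H(\mathbf 1/d)\ge\alpha/2$ there. Hence $\mathcal U(a,\cdot)$ is $L$-Lipschitz in $\ell_1$ on this set, with $L=\sqrt m\,(d/\alpha)^{O(1)}$.

Both entropies also satisfy $|H(x)-H(x')|\le2d\|x-x'\|_1^{1/2}$ on $\triangle$. For $\psi_{\rm BE}$, this follows because $g$ is increasing, subadditive, and at most $2\sqrt t$. For $\psi_{\rm rt}$, it follows by factoring the difference of squares.

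**Identification.** Let $a_t^*$ be the optimal arm of task $t$, and let $\hat a_t$ be the arm that a probe would record. In a probe, the variables $\hat\ell_i(b)-\hat\ell_i(a_t^*)$ are independent across rounds, are bounded by $d$, and have second moments at most $2d$. Bernstein's inequality and a union bound give

$$
\Pr(\hat a_t\ne a_t^*)\le\kappa:=d\exp(-m\Delta^2/(6d)).
$$

**Follow-the-leader.** The point $y_t$ minimizes the sum, over earlier probes $s$, of the losses

$$
(1-\alpha)\,\mathcal U(\hat a_s,\cdot)+\frac\alpha d\sum_b\mathcal U(b,\cdot).
$$

The $j$-th probe moves this point by at most $2/j$ in $\ell_1$. The be-the-leader lemma [10; 9, Lemma 3.1] states that evaluating each loss at the updated minimizer gives a total no larger than that of the final minimizer. With $N$ the number of probes, it follows that

$$
(1-\alpha)\sum_{t\text{ probed}}\mathcal U(\hat a_t,y_t)\le N\mathcal V(y_{T+1})+2L(1+\log T).
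$$

The point $y_t$ is independent of the decision to probe task $t$ and of $\hat a_t$. So the left side has expectation at least $(1-\alpha)(1-\kappa)\zeta\sum_t\mathbb E\,\mathcal U(a_t^*,y_t)$.

By Jensen's inequality, $\mathbb E[N\mathcal V(y_{T+1})]\le\zeta T\,\mathcal V(p')$, where $p'=\mathbb E[Ny_{T+1}]/(\zeta T)$ satisfies $\|p'-p\|_1\le2(\kappa+\alpha)$.

A probe has regret at most $m$. By (3), any other task has conditional expected regret at most $\mathcal U(a_t^*,y_t)$. For $\alpha,\kappa\le1/2$, the expected task-averaged regret is therefore at most

$$
\mathcal V(p)+\zeta m+O\big(\sqrt{dm}\,(\kappa+\alpha)^{1/4}\big)+O\Big(\frac{L(1+\log T)}{\zeta T}\Big).
$$

For $C$ large enough, the contribution of $\kappa$ is at most 1. Taking $\zeta=T^{-1/2}/2$ and $\alpha=T^{-c'}/2$, for a small universal $c'>0$, completes the proof. ∎
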